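# MODEL VALIDATION AND WELFARE WHEN SHOCKS ARE SMALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether repeated specification testing selects good policies. An agent controls one policy variable in a static economy with i.i.d. sub-Gaussian shocks of scale $\sigma$. He fits regressions with constant gain $\epsilon$, starts each at its self-confirming equilibrium, and rejects it when its coefficients escape. Letting $\epsilon\to0$ and then $\sigma\to0$, we obtain the exact coefficient of $\sigma^4$ in each model's large deviations rate. It is inversely proportional to the square of the *true* marginal loss at the model's policy, and it is the same over a wide range of rejection thresholds. Consequently, if the true loss is convex and a finite class of least squares models contains one with an optimal policy, only such models can be dominant. A suboptimal model avoids this selection exactly when its slope is fixed a priori or its instrumental variable does not respond to policy. We also prove that in Sargent's (1999) Phillips Curve model, inflation stays near the Ramsey outcome almost all the time when $\sigma/\epsilon$ is small.

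JEL Classification Numbers: C120, D830, E590

> *To find out what happens to a system when you interfere with it you have to interfere with it (not just passively observe it).* – Box (1966)

## 1. Introduction

Does a policymaker who discards models only when they fail a statistical test end up with a good policy? Cho and Kasa (2015) posed this question for economies in which the model in use shapes the data. They call the cycle of estimating, testing and replacing models *model validation*. As the gain vanishes, their analysis picks out a dominant model, the one with the largest large deviations rate function. But a rate function usually has to be computed numerically, and it has no evident relation to losses. The dominant model is the better one in their first application and the worse one in their second.

This paper supplies the relation when shocks are small. We study static economies with one policy variable, any number of outcomes, and an arbitrary smooth response of outcomes to policy. Models are regressions that differ in their controls and identifying restrictions. If $\tau$ is the time until a model's coefficients escape from its self-confirming equilibrium (SCE), then

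$$\epsilon\log E\tau\;\approx\;\sigma^4\,\frac{\Psi(k)H^4}{\chi^2s^2\,G^2}\qquad(\epsilon\to0,\text{ then }\sigma\to0).$$

Here $G$ is the derivative of the true loss at the SCE policy, and $\chi$ is the response of the model's instrumental variable to policy. The numbers $k$, $H$ and $s$ measure stability, curvature and sampling noise. The function $\Psi$ is the same for every economy. The agent does not know $G$, and his test never looks at losses. Even so, $G$ governs how long his model lasts.

**1.1. A Motivating Example.** In Sargent's (1999) economy, a Central Bank with inflation target $a_n$ observes inflation $\pi_n$ and unemployment $y_n$, where

$$\pi_n=a_n+\sigma v_{2,n},\qquad y_n=y^*-\theta\sigma v_{2,n}+\sigma v_{1,n}.\tag{1.1}$$

The shocks are independent standard normals, $\theta$ and $y^*$ are positive, and the loss is $(\pi^2+y^2)/2$. The optimal (Ramsey) target is zero. A Bank that regresses $y$ on $\pi$, the Classical fit, has an SCE with target $\theta y^*$.

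With $\theta=1$, $y^*=5$ and $\sigma=0.3$, Cho, Williams, and Sargent (2002) computed a rate function of about $0.0005$ for this SCE. Our formula shows why the number is so small. Its leading term is $16\Psi(1/2)(\sigma/y^*)^4$, which our bounds on $\Psi$ place between $0.0001$ and $0.0007$.

Cho and Kasa compare this model with two rivals. A vertical Phillips Curve recommends zero inflation, so $G=0$. The Keynesian fit, which regresses $\pi$ on $y$, recommends more inflation than the Classical fit. But it uses unemployment as its instrumental variable, and unemployment does not respond to the target, so $\chi=0$. Both rivals therefore have rates of larger order than $\sigma^4$, and both outlast the Classical fit.

**1.2. Lessons.** There are two ways for a model to be durable. Its policy can satisfy the true first-order condition, or its slope estimate can ignore variation in policy. Least squares with the policy variable on the right-hand side never ignores that variation. Among such models, and with a convex true loss, validation finds an optimal policy whenever the class contains one. No model needs to be correctly specified.

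Section 2 describes the mechanism informally. Section 3 sets out the assumptions, and Section 4 contains the main results. Section 5 applies them to the Phillips Curve. Sections 6 and 7 discuss earlier work and limitations. The longer proofs are in the appendices.

## 2. Overview

**2.1. Policy Drift as an Experiment.** At an SCE the target is constant, so shocks alone identify the slope. When the target drifts, the sample also contains systematic policy changes, and these reveal the true effect of policy. Least squares weights the two sources of evidence by their variances.

A drift of size $\delta$ therefore moves the slope toward the truth by an amount of order $\delta^2/\sigma^2$. The target responds by an amount of order $|G|\delta^2/\sigma^2$. This exceeds the original drift once $\delta$ is of order $\sigma^2/|G|$, and from then on the experiment sustains itself.

Sampling error only has to supply the first push. An error of size $\delta$ has probability roughly $\exp(-\text{const}\cdot\delta^2/\epsilon)$, which suggests a rate of order $\sigma^4/G^2$. Appendix B turns this heuristic into a proof and finds the constant.

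**2.2. Specification Testing.** As in Cho and Kasa's applications, rejections are triggered by escapes of the coefficients. The location of the boundary hardly matters, because the improbable part of an escape is over within a distance of order $\sigma^2$. Different models may even be tested against different boundaries.

## 3. A General Framework

Each period the agent sets a target $a_n\in\mathbb R$ and observes

$$w_n=(\pi_n,y_n,q_n)=F(a_n)+\sigma\xi_n.$$

The scalar $\pi_n$ is the realized policy variable, with mean $a_n$. The vector $y_n$ contains outcomes, with mean $f(a_n)$. The vector $q_n$ contains any other observables. The function $F$ includes all private sector reactions to systematic policy. The agent's loss is $\ell(a,y)$, evaluated at mean outcomes, so the true loss is $L(a)=\ell(a,f(a))$.

**Assumption 3.1.** *$F$ and $\ell$ are smooth, and $\ell$ is strongly convex. The $\xi_n$ are i.i.d. with a density, mean zero and covariance $\Sigma$, and $Ee^{\delta|\xi|^2}<\infty$ for some $\delta>0$.*

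**3.1. Models.** A model is a regression of $y$ on a constant, $\pi$ and a list of controls $q^c$, with an instrumental variable $z=\lambda^\top w$ for $\pi$. The controls, if any, are coordinates of $q$ whose means do not depend on $a$. The instrument is assumed relevant. Without changing the estimates, we can then normalize it so that $\lambda^\top\xi$ is uncorrelated with the control shocks and has unit covariance with the shock to $\pi$. *Least squares* is the case in which $\pi$ is its own instrument.

With $d_n=(w_n-\mu_{n-1})/\sigma$, the discounted sample mean $\mu_n$ and covariance $\sigma^2S_n$ follow

$$\mu_n=\mu_{n-1}+\epsilon\sigma d_n,\qquad S_n=(1-\epsilon)(S_{n-1}+\epsilon d_nd_n^\top).\tag{3.2}$$

Write $\beta=(c,\Gamma,\Delta)$ for the coefficients, and define the matrix $B(\beta)$ by $B(\beta)w=y-\Gamma\pi-\Delta q^c$. The estimates $(\Gamma_n,\Delta_n)$ make this residual uncorrelated, under $S_n$, with the instrument and the controls. In particular,

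$$B(\beta_n)S_n\lambda=0.\tag{3.3}$$

The intercept is $c_n=\mu_{y,n}-\Gamma_n\mu_{\pi,n}$. For least squares this is the usual constant gain recursion, with the moment matrix updated first. We also allow models that fix $\Gamma$ a priori and estimate only the intercept. For these, set $\lambda=0$. The next target is

$$a_{n+1}=\arg\min_a\ell(a,c_n+\Gamma_na)\equiv\alpha(\mu_n,S_n).$$

**3.2. Self-Confirming Equilibria.** An SCE is a target with $a^*=\alpha(F(a^*),\Sigma)$. Neither $a^*$ nor the associated coefficients $\beta^*$ depend on $\sigma$. Let $F_a$, $f_a$, $\ell_y$, $\alpha_\mu$ and $\alpha_S$ denote derivatives at the SCE, and let $B^*=B(\beta^*)$.

**Assumption 3.2.** *Each model has a designated SCE at which $k\equiv1-\alpha_\mu F_a>0$.*

This is the usual local stability condition for the mean dynamics. Define

$$G=L'(a^*),\qquad \chi=\lambda^\top F_a,\qquad H=\frac{d^2}{da^2}\ell(a,c^*+\Gamma^*a)\Big|_{a^*},\qquad s^2=\operatorname{var}\big[(\lambda^\top\xi)(\ell_y^\top B^*\xi)\big].$$

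For least squares, $1/\chi$ is the variance of the shock to $\pi$ after the controls are partialled out. Hence $\chi>0$.

**3.3. Model Validation.** Each *epoch* starts with the adopted model's moments at their SCE values, and ends at a stopping time $\tau$ of that epoch's data. The next model is then drawn independently from a finite class $\mathcal M$, with fixed probabilities $p_i>0$. As in Cho and Kasa's Markov chain approximation, this leaves out the transit between equilibria.

Let $\tau(r)$ be the first date at which $|\beta_n-\beta^*|>r$ or $\beta_n$ is undefined.

**Assumption 3.3.** *$\tau(\rho_\sigma)\le\tau\le\tau(\rho)$, where $\rho_\sigma/\sigma^2\to\infty$ as $\sigma\to0$. The constant $\rho>0$ is sufficiently small, depending on the economy and the model but not on $\sigma$ or $\epsilon$.*

This covers a small ball of fixed radius. It also covers Wald-type regions with small thresholds, which have width of order $\sigma$ in some directions.

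## 4. Analysis

**4.1. Policy Variance and the True Marginal Loss.** Variation in the target adds a multiple of $F_aF_a^\top$ to the sample covariance. The first result shows how the target responds.

**Lemma 4.1.** *Let $b=\alpha_S[F_aF_a^\top]$ and $\nu^2=\operatorname{var}\,\alpha_S[\xi\xi^\top]$. Then $b=-\chi G/H$ and $\nu=s/H$. If $\chi G\ne0$, then $s>0$.*

*Proof.* Differentiating (3.3) and using the normalization of $\lambda$ gives $d\Gamma=B^*\,dS\,\lambda$. The agent's first-order condition is $\ell_a+\ell_y^\top\Gamma=0$, evaluated at $(a,\mu_y+\Gamma(a-\mu_\pi))$. At the SCE $a=\mu_\pi$, so

$$\alpha_S[dS]=-\ell_y^\top B^*\,dS\,\lambda/H.$$

The same condition gives $G=\ell_a+\ell_y^\top f_a=\ell_y^\top(f_a-\Gamma^*)=\ell_y^\top B^*F_a$. Both formulas follow. If $\chi G\neq0$, then $\lambda^\top\xi$ and $\ell_y^\top B^*\xi$ are nonzero linear forms. Their product is not constant, since $\xi$ has a density. □

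**4.2. A Universal Control Problem.** Near an SCE, the rescaled sample mean of the target turns out to obey

$$\ddot X+(1+k)\dot X+kX=\dot X^2+v,\qquad X(0)=\dot X(0)=0.\tag{4.4}$$

The left side is the pull toward the SCE, $\dot X^2$ is the effect of policy variance, and $v$ is sampling error. Call $\frac12\int v^2dt$ the *energy* of $v$. Let $\Psi(k)$ be the infimum of the energies that send $X$ to $+\infty$ in finite time.

**Lemma 4.2.** *Let $k>0$.*

(a) $\frac4{27}(1+k)^3\le\Psi(k)\le\frac23(1+k)^4$.

(b) *If $K<\Psi(k)$, then over all horizons and all controls with energy at most $K$, the sup norms and $L^2$ norms of $X$ and $\dot X$ are uniformly bounded.*

(c) *If $K>\Psi(k)$ and $N>0$, some continuous control on a finite interval $[0,T]$ has energy below $K$ and gives $\dot X(T)>N(1+|X(T)|)$.*

*Proof.* See Appendix A. □

**4.3. Survival Times.** Define a model's *index* by

$$J=\frac{\Psi(k)}{b^2\nu^2}=\frac{\Psi(k)H^4}{\chi^2s^2G^2},\tag{4.5}$$

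with $J=\infty$ if $\chi G=0$. The main result is the following.

**Theorem 4.3.** *Under Assumptions 3.1–3.3,*

$$\lim_{\sigma\to0}\sigma^{-4}\liminf_{\epsilon\to0}\epsilon\log E\tau=\lim_{\sigma\to0}\sigma^{-4}\limsup_{\epsilon\to0}\epsilon\log E\tau=J.$$

*Proof.* See Appendix B. □

The index does not depend on the test. When $L$ is quadratic, $G^2=2L''\cdot(L(a^*)-\min L)$. The index is then a model-specific weight divided by the model's welfare loss.

**4.4. Dominant Models.**

**Theorem 4.4.** *Let every model in $\mathcal M$ satisfy Assumptions 3.1–3.3. For each sufficiently small $\sigma$, the following hold as $\epsilon\to0$.*

(a) *The long-run share of time spent with models that maximize $J$ tends to one.*

(b) *Suppose that $L$ is convex, that some model's SCE policy minimizes $L$, and that every suboptimal model has $\chi\ne0$, as least squares models do. Then the share of time spent with models whose SCE policy minimizes $L$ tends to one.*

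(c) *If some model has $\chi=0$, then however large its loss, the share of every model with $\chi G\neq0$ tends to zero.*

*Proof.* Suppose $J_j<K_1<K_2<J_i$. By Theorem 4.3, for small $\sigma$ and then small $\epsilon$, we have $E\tau_j<\infty$ and $E\tau_j/E\tau_i\le e^{-(K_2-K_1)\sigma^4/\epsilon}$. Epochs are i.i.d. By the strong law, with infinite means allowed, the long-run share of model $j$ is at most $p_jE\tau_j/(p_iE\tau_i)$. This proves (a) and (c). Under the hypotheses of (b), $J=\infty$ exactly for the optimal models. □

For example, suppose the agent does not know which controls remove the confounding in his regression. If one of his candidate lists does, that model has $\Gamma^*=f_a$ and hence $G=0$. With a convex true loss, validation then eliminates every list that leads to a suboptimal policy.

**4.5. Where Escapes Lead.** The same leading-order exponent pays for the whole trip to the optimum.

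**Proposition 4.5.** *Let Assumptions 3.1 and 3.2 hold, with $F$ affine, $\chi>0$ and $G\ne0$. Let $a^R$ minimize $L$. Start the model at its SCE and keep it in use. For every $\delta>0$, $K>J$ and sufficiently small $\sigma$, there is a $T$ such that, for all small $\epsilon$,*

$$P\big(|a_n-a^R|<\delta\text{ for some }n\le T/\epsilon\big)\ge e^{-K\sigma^4/\epsilon}.$$

*Proof.* See Appendix C. □

Escapes to the Ramsey outcome are therefore not special to the natural rate structure of (1.1).

## 5. Applications

**5.1. Learning About Identification.** In economy (1.1), consider the instruments

$$z=(1+\theta^2-\theta\kappa)\pi+(\theta-\kappa)y,\qquad\kappa\in\mathbb R.$$

Each gives a just-identified Phillips Curve, in the spirit of King and Watson (1994). No test of overidentifying restrictions can choose among them.

Here $\lambda^\top\xi=v_2+(\theta-\kappa)v_1$, so the SCE slope is $-\kappa$ and the SCE target is $\kappa y^*$. The Classical fit is $\kappa=\theta$, and the Keynesian fit is $\kappa=\theta+1/\theta$. Direct calculation gives

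$$G=\kappa y^*,\qquad H=1/k=1+\kappa^2,\qquad\chi=1+\theta^2-\theta\kappa,\qquad s=y^*[1+(\theta-\kappa)^2].$$

Therefore

$$J(\kappa)=\frac{(1+\kappa^2)^4\,\Psi\big(1/(1+\kappa^2)\big)}{y^{*4}\,\kappa^2\,(1+\theta^2-\theta\kappa)^2\,[1+(\theta-\kappa)^2]^2}.\tag{5.6}$$

The index has exactly two poles, one at the optimal scheme $\kappa=0$ and one at the Keynesian scheme. Setting $\kappa=\theta=1$ gives the value quoted in Section 1.1.

**Corollary 5.1.** *Maintain Assumption 3.3, and take $\sigma$ small and then $\epsilon\to0$.*

(a) *For every $\theta>0$, the Keynesian fit dominates the Classical fit.*

(b) *Fix $\delta>0$ and a compact set of schemes that excludes the Keynesian one. If a finite class drawn from this set contains a scheme close enough to $\kappa=0$, the share of time spent with schemes having $|\kappa|<\delta$ tends to one.*

*Proof.* Part (a) is Theorem 4.4(c). By Lemma 4.2(a), $J(\kappa)\to\infty$ as $\kappa\to0$, while $J$ is bounded on the part of the compact set where $|\kappa|\ge\delta$. Apply Theorem 4.4(a). □

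Part (a) confirms Cho and Kasa's ranking but changes its explanation. They attribute it to the larger variance of the Keynesian regressor. Their closed form for the Classical rate (Proposition 6.2 of the June 2014 version) stays bounded away from zero on a fixed boundary as $\sigma\to0$. By Theorem 4.3, it cannot govern the rejection times studied here. Its derivation evaluates the moment matrix as if the target were constant, which removes the effect in Lemma 4.1.

**5.2. Reversing the Order of Limits.** So far the gain has vanished first. When the shocks vanish faster than the gain, sampling error alone keeps the target moving enough to reveal the truth.

**Theorem 5.2.** *In economy (1.1), let the Bank use the Classical fit forever, starting at its SCE, with $0<\epsilon\le1/2$. For every $\delta>0$,*

$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}P(|a_n|>\delta)\longrightarrow0\quad\text{as }\sigma/\epsilon\to0,\text{ uniformly in }\epsilon.$$

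*Proof.* See Appendix D. □

In this regime a Bank with the wrong model, no test and no deliberate experiments stays near the Ramsey outcome almost all the time.

## 6. Related Literature

Sargent (1999) and Cho, Williams, and Sargent (2002) discovered the escapes to Ramsey. They interpreted them as accidental experiments, and observed that the mean dynamics complete an escape once shocks have started it. Williams (2019) develops the general control problem for escapes. Kolyuzhnov, Bogomolova, and Slobodyan (2014) use a continuous-time approximation and find that large deviations estimates need very small gains.

The closest recent work is Cho and Williams (2024). They show that two pricing specifications with the same limit can have very different large deviation properties, and can respond differently to the variance of the shocks. The idea of using small noise to separate specifications appears there. To our knowledge, the fourth-power law, the reduction to (4.4) and the link between dominance and the true marginal loss are new. The cycle arguments in Appendix B follow Freidlin and Wentzell (1998).

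Sims (1988) found long spells near Ramsey in simulations, and Sargent and Williams (2005) traced them to the Bank's prior about parameter drift. Theorem 5.2 proves a result of this kind for ordinary constant gain least squares. Its mechanism is related to bursting in adaptive control (Anderson (1985)), and its proof uses a leverage identity familiar from Lai and Wei (1982).

Ba (2021) characterizes persistence under Bayes factor switching with finitely many actions, where fit at a suitable SCE is what matters. In Fudenberg and Lanzani (2023) and He and Libgober (2025), payoffs drive selection by assumption. Here selection is statistical, and payoffs enter through Lemma 4.1. The principle that causal relations are those that stay invariant under interventions underlies Engle and Hendry (1993) and Peters, Bühlmann, and Meinshausen (2016). In our setting the learner's own errors supply the interventions.

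## 7. Concluding Remarks

With small shocks, a test of coefficient stability acts as a test of the true first-order condition, provided the model's instrument responds to policy. This accounts for both of Cho and Kasa's examples.

Several questions remain open. We have assumed one policy variable, no lagged dynamics, and epochs that start at an SCE. We have not analyzed the recursive Lagrange Multiplier statistic itself. The index does not rank two models for which it is infinite. Finally, Theorems 4.3 and 5.2 do not cover gains between the orders $\sigma^4$ and $\sigma$, a range that includes Sargent's calibration.

## Appendix A. Proof of Lemma 4.2

Write $\gamma=1+k$ and $Q=\dot X$. In the region $\mathcal E=\{Q\ge X\ge2\gamma\}$, with $v=0$,

$$Q^2\ge\dot Q\ge Q(Q-2\gamma+1)\ge\max\{Q,\,Q^2/(2\gamma)\}.$$

So $\mathcal E$ is invariant and $Q$ explodes in finite time. Since $dQ/dX\le Q$, so does $X$. Reaching $\mathcal E$ therefore takes energy at least $\Psi(k)$.

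*Part (a).* Points with $Q=X>0$ near the origin can be reached with arbitrarily little energy. The control $v=X(2\gamma-X)$ then keeps $Q=X$ until $\mathcal E$ is reached. It uses energy at most $\frac12\int_0^{2\gamma}X(2\gamma-X)^2dX=2\gamma^4/3$.

Conversely, while $Q\le2\gamma/3$,

$$\frac{d}{dt}\frac{Q^2+kX^2}{2}\le-\frac\gamma3Q^2+Qv\le\frac{3v^2}{4\gamma}.$$

The energy spent is thus at least $\gamma(Q^2+kX^2)/3$. If it is below $4\gamma^3/27$, then $Q$ never reaches $2\gamma/3$ and $X$ stays bounded.

*Part (b).* The substitution $\varphi=e^{-X}$ gives $\ddot\varphi+\gamma\dot\varphi+k\varphi\log\varphi=-v\varphi$. Let $\mathcal H=\dot\varphi^2/2+k\int_1^\varphi r\log r\,dr\ge0$. Then

$$\dot{\mathcal H}\le-\frac\gamma2\dot\varphi^2+\frac{v^2\varphi^2}{2\gamma},\qquad\varphi^2\le C(1+\mathcal H).$$

By Gronwall's inequality, $\varphi$, $\dot\varphi$ and $\int\dot\varphi^2$ are bounded in terms of $k$ and $K$.

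It now suffices to bound $X$ from above. Indeed, $Q=-\dot\varphi/\varphi$ is then bounded in both norms. So is $X$, which solves a stable linear equation whose input $Q^2+v$ is bounded in $L^2$.

Suppose, then, that $X$ reaches $2N$ with energy at most $K$, where $N$ is large. Consider the interval from the last preceding visit to $N$ until the first visit to $2N$. On this interval, $\dot Q\le v-kN/2$ whenever $|Q|\le\gamma+1$. Over a stretch of length $t$ spent in this band, $Q$ rises by at most

$$\sqrt{2Kt}-kNt/2\le K/(kN)<1.$$

So once $Q\le\gamma$, it stays below $\gamma+1$, is at most $-1$ within time $O(1/N)$, and stays negative afterwards. From such a moment $X$ can gain only $O(1/N)$. Hence $Q>\gamma$ while $X$ climbs from $N$ to $2N-1$.

On this climb use $X$ as the independent variable. Then $Y=Q^2/2$ satisfies

$$Y'=2Y-\gamma\sqrt{2Y}-kX+v,$$

and the energy used is $\int v^2/(2Q)\,dX$. Add a constant $\eta>0$ to $v$ for $X\in[N,N+1]$. The new solution has $\tilde Y\ge Y$. Since $Q>\gamma$,

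$$(\tilde Y-Y)'\ge(\tilde Y-Y)+\eta1_{[N,N+1]}.$$

Thus $\tilde Y(2N-1)\ge\eta e^{N-2}$, and the total energy is at most $(\sqrt K+\eta/\sqrt{2\gamma})^2$. Fix $\eta$ so that this is below $\Psi(k)$. For large $N$ the new path reaches $\mathcal E$, a contradiction.

*Part (c).* Take an exploding path with energy below $K$. By Gronwall's inequality, $Q/(1+|X|)$ cannot be bounded above along it. Stop when this ratio exceeds $N$, and approximate the control in $L^2$ by a continuous one. □

## Appendix B. Proof of Theorem 4.3

**B.1. Preliminaries.** Measure $a$ from $a^*$ and $w$ from $F(a^*)$. Put

$$x=(\mu,S-\Sigma),\qquad\omega_n=(\xi_n,\ \xi_n\xi_n^\top-\Sigma),\qquad D=F(\alpha(x))-\mu.$$

Near $x=0$, both $\alpha$ and $\beta$ are smooth functions of $x$ that do not depend on $\sigma$. Recursion (3.2) becomes

$$x_n=x_{n-1}+\epsilon[h(x_{n-1})+g(x_{n-1})\omega_n]-\epsilon^2(0,d_nd_n^\top),$$

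where, for $u=(u_1,u_2)$,

$$h(x)+g(x)u=\Big(D+\sigma u_1,\ \ \Sigma-S+\sigma^{-2}DD^\top+\sigma^{-1}(Du_1^\top+u_1D^\top)+u_2\Big).\tag{B.7}$$

We use two standard results.

- *Cramér's bound.* If i.i.d. vectors have a log moment generating function $\Lambda$ that is finite near zero, their sample mean lies in a closed set $\mathcal C$ with probability at most $\exp(-n[\inf_{\mathcal C}\Lambda^*-o(1)])$, where $\Lambda^*$ is the Legendre transform (Dembo and Zeitouni (1998)).
- *The ODE approximation.* Fix $\sigma$. Let the $\omega_n$ be independent, with bounded variances and means $u(\epsilon n)$ for a piecewise continuous $u$. As $\epsilon\to0$, $x_{\lfloor t/\epsilon\rfloor}$ converges in probability to the solution of $\dot x=h(x)+g(x)u$. Convergence is uniform over bounded times and over initial states, as long as the solution stays in a compact set on whose neighborhood $\alpha$ is smooth (Kushner and Yin (1997)).

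Fix $\delta_0>0$ with $Ee^{2\delta_0|\omega|}<\infty$, and let

$$I(u)=\sup_{|p|\le\delta_0}\big[p\cdot u-\log Ee^{p\cdot\omega}\big].$$

This function is continuous and no larger than the Legendre transform. Expanding the logarithm at $p=0$ gives

$$I(u)\ge C^{-1}\min(|u|^2,|u|),\qquad I(u)\ge(1-C\sigma)\frac{\alpha_S[u_2]^2}{2\nu^2}\quad\text{if }|u|\le\sigma\text{ and }\nu>0.\tag{B.8}$$

We use the rescaled variables $Z=(Z_1,Z_2)=x/\sigma^2$, $A=\alpha(x)/\sigma^2$ and $U=u/\sigma^2$. For a function of time, $\|\cdot\|$ is the sum of its sup norm and its $L^2$ norm. A stable linear differential equation started at rest maps $L^2$ inputs boundedly into this norm, uniformly in the horizon.

**B.2. The Lower Bound.** Fix a finite $K$ with $0<K<J$.

**Lemma B.1.** *There is a $C_0$ such that the following holds for small $\sigma$, on any time interval. If $x(0)=0$ and $\dot x=h(x)+g(x)u+r$, where $|u|\le\sigma$, $\int I(u)\le K\sigma^4$ and $\|r\|_{L^2}\le\sigma^{5/2}$, then $\|x\|\le C_0\sigma^2$.*

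*Proof.* Suppose $\|Z\|\le R$ on an initial interval. We show that $\|Z\|\le C_0$ there for small $\sigma$, with $C_0$ independent of $R$. Taking $R=C_0+1$ and using continuity then proves the lemma.

Let $o(1)$ denote terms whose $L^2$ norm tends to zero with $\sigma$, for fixed $R$ and uniformly over paths and intervals. By (B.8), $U$ is bounded in $L^2$, independently of $R$. Define $M$ by $\dot M=A-M$ and $M(0)=0$.

From (B.7), $\dot Z_1=F_aA-Z_1+o(1)$. Hence $\|Z_1-F_aM\|\to0$ and $\|D/\sigma^2-F_a\dot M\|\to0$. It follows that

$$\dot Z_2=-Z_2+\dot M^2F_aF_a^\top+U_2+o(1).\tag{B.9}$$

Since $\dot Z$ is bounded in $L^2$, we also have $A=\alpha_\mu Z_1+\alpha_S[Z_2]+o(1)$ and $\dot A=\alpha_\mu\dot Z_1+\alpha_S[\dot Z_2]+o(1)$. Add these two equations and use $A=\dot M+M$. The result is

$$\ddot M+(1+k)\dot M+kM=b\dot M^2+\alpha_S[U_2]+o(1),\qquad M(0)=\dot M(0)=0.$$

If $b=0$, this equation is linear and stable, so $\|M\|+\|\dot M\|$ is bounded. If $b\neq0$, then $X=bM$ solves (4.4). By (B.8), the energy of its control is asymptotically at most $b^2\nu^2K<\Psi(k)$, so Lemma 4.2(b) gives the same conclusion. In both cases the bound is independent of $R$. It bounds $\|Z_1\|$, and by (B.9) it bounds $\|Z_2\|$. □

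Set $R=C_0+1$ and $T=1+4R^2/\sigma^2$. Divide the first $T/\epsilon$ periods into $N$ equal blocks, ignoring integer rounding. Let $u_j$ be the average of $\omega_n$ over block $j$, and let $m_j=\epsilon\sum_{n\in\text{block }j}(1+|\omega_n|)$. Consider the event

$$\mathcal G=\Big\{\frac TN\sum_jI(u_j)<K\sigma^4,\quad\sum_jm_j^2\le\sigma^7\Big\}.$$

*Step 1: $\mathcal G$ is likely.* Apply Cramér's bound to the $N$ blocks jointly. The first condition fails with probability at most $\exp(-[K\sigma^4-o(1)]/\epsilon)$ as $\epsilon\to0$.

For the second condition, choose $C_1$ so that $T\log E\exp(\delta_0|\omega|1_{|\omega|>C_1})\le\delta_0\sigma^{7/2}/4$. Then choose $N\ge T$ so that $(1+C_1)T/\sqrt N\le\sigma^{7/2}/2$. Failure now requires $\epsilon\sum|\omega_n|1_{|\omega_n|>C_1}>\sigma^{7/2}/2$. By Markov's inequality this has probability at most $\exp(-\delta_0\sigma^{7/2}/(4\epsilon))$. For small $\sigma$, therefore,

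$$P(\mathcal G^c)\le\exp(-[K\sigma^4-o(1)]/\epsilon).$$

*Step 2: on $\mathcal G$, a path with $|x_0|\le\sigma^3$ stays in $|x|<R\sigma^2$ and returns to $|x|\le\sigma^3$.* Interpolate $x_n$ linearly in $t=\epsilon n$, and stop if $|x|$ reaches $R\sigma^2$. On $|x|\le2R\sigma^2$, the functions $h$ and $g$ are $O(1)$, with Lipschitz constants $O(1)$ and $O(1/\sigma)$ respectively.

Let $u(t)=u_j$ on block $j$, and let $x^j$ be the state at the start of that block. Within the block $|x-x^j|=O(m_j)$, so

$$\dot x=h(x)+g(x)u+g(x^j)(\omega-u)+O(m_j/\sigma)(1+|\omega|+|u|).$$

The integral of the third term vanishes at block ends and is $O(m_j)$ within block $j$. Its norm $\|\cdot\|$ is therefore $O(\sigma^3)$. The last term has $L^1$ norm $O(\sum m_j^2/\sigma)=O(\sigma^6)$. Let $u^0=u1_{|u|\le\sigma}$. By (B.8), $\int|u-u^0|=O(\sigma^3)$. Hence

$$x(t)=\int_0^t[h(x)+g(x)u^0]\,ds+r(t).$$

Here $r$ is the sum of a function with norm $O(\sigma^3)$ and a function whose initial value and total variation are $O(\sigma^3)$.

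Put $\hat r(t)=r(t)-\int_0^te^{s-t}r(s)\,ds$. Integrating by parts for the second summand gives $\|\hat r\|=O(\sigma^3)$. The path $\tilde x=x-\hat r$ starts at zero and satisfies

$$\dot{\tilde x}=h(x)+g(x)u^0+\hat r=h(\tilde x)+g(\tilde x)u^0+O(|\hat r|).$$

Lemma B.1 gives $\|x\|\le C_0\sigma^2+O(\sigma^3)<R\sigma^2$, so the path is never stopped. By the $L^2$ bound, $|x(t)|\le\sigma^3/2$ at some $t\in[1,T]$. Single steps are $O(\sigma^{7/2})$, so $|x_n|\le\sigma^3$ at an adjacent date.

*Step 3.* Restart the argument at each return. The expected time to leave $|x|<R\sigma^2$ is then at least $1/P(\mathcal G^c)$. Inside this ball, $|\beta-\beta^*|=O(\sigma^2)<\rho_\sigma$. Thus $\liminf_\epsilon\epsilon\log E\tau\ge K\sigma^4$ for small $\sigma$. This proves the lower bound, and the whole theorem when $J=\infty$.

**B.3. The Upper Bound.** Now assume $b\ne0$. We choose a small $\bar\rho$, with $\alpha$ smooth on $|x|\le3\bar\rho$, and then a much smaller $\rho$. Neither depends on $K$, $\sigma$ or $\epsilon$. Fix $K>J$.

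A *tilt* $l(t)$ reweights the law of $\xi_n$ in proportion to $\exp(l(\epsilon n)\alpha_S[\xi_n\xi_n^\top])$. Write $u(t)$ for the resulting mean of $\omega$. The *cost* of the tilt is the time integral of the one-period relative entropy.

**Lemma B.2.** *For small $\sigma$ there is a piecewise continuous tilt, with cost below $K\sigma^4$ and $u=O(\sigma^2)$, under which the solution of $\dot x=h(x)+g(x)u$ from zero reaches $|x|=2\bar\rho$.*

*Proof.* For small $\delta>0$, consider the set

$$bA>\delta^{-2},\qquad|Z_1|<\delta|A|,\qquad|Z_2|<\delta A^2.\tag{B.10}$$

In this set, with $u=0$ and $|x|\le2\bar\rho$, equation (B.7) gives

$$\dot Z_1=O(|A|),\qquad\dot Z_2=A^2[F_aF_a^\top+O(\delta+\bar\rho)],\qquad\dot A=A^2[b+O(\delta+\bar\rho)].$$

Fix $\delta$ and $\bar\rho$ so small that $d|A|/dt\ge|b|A^2/2$. Then $\delta|A|$ grows at rate at least $|A|/(2\delta)$, and $\delta A^2$ at rate at least $A^2/\delta$. For small $\delta$ these rates exceed $|\dot Z_1|$ and $|\dot Z_2|$, so (B.10) is invariant. Since $A$ would otherwise explode inside the ball, the path must reach $|x|=2\bar\rho$.

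It remains to enter (B.10). Take a control $v$ on $[0,T]$ from Lemma 4.2(c), with energy below $b^2\nu^2K$. Use the tilt $l=\sigma^2v/(b\nu^2)$ on $[0,T]$, and no tilt afterwards. Its cost is $\int[l^2\nu^2/2+O(|l|^3)]\,dt<K\sigma^4$. As $\sigma\to0$, $U$ converges uniformly to a limit $U^0$, proportional to $v$, with $\alpha_S[U_2^0]=v/b$.

The rescaled vector field converges locally uniformly. So $Z$ converges on $[0,T]$ to the solution of the equations in Lemma B.1 without error terms. That solution is

$$M=X/b,\qquad A=(X+\dot X)/b,\qquad Z_1=F_aM,\qquad Z_2=WF_aF_a^\top+O(1).$$

Here $\dot W=\dot M^2-W$, and the $O(1)$ term is the exponential average of $U_2^0$, which is bounded in terms of $K$. The identity $A=(1-k)M+bW+O(1)$ gives $|Z_2|\le C(1+|A|+|M|)$. So (B.10) holds at time $T$ if the constant $N$ in Lemma 4.2(c) is large and $\sigma$ is small. □

**Lemma B.3.** *For small $\sigma$ and any $\eta>0$, there is a $T_1$ such that every solution of $\dot x=h(x)$ with $|x(0)|\le\bar\rho$ has $|x|<\eta$ or $|x|>2\bar\rho$ at some time before $T_1$.*

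*Proof.* By compactness, it suffices to show that a solution that stays in $|x|\le2\bar\rho$ has zero in its limit set. The limit set is closed and contains a solution defined for all real $t$. We show that any such solution tends to zero.

Along it, $\mu$ and $\sigma^2(S-\Sigma)$ are the mean and covariance of $F(a(t-s))$ under the weights $e^{-s}ds$ on $s\ge0$. Let $m$ and $W$ be the mean and variance of $a(t-s)$, so that $\dot m=a-m$. Write the covariance as half the expected outer square of the difference between two independent draws. This gives

$$\sigma^2(S-\Sigma)=W[F_aF_a^\top+O(\bar\rho)].$$

When $\dot m=0$ we have $D=F(m)-\mu=O(W)$, and therefore

$$\ddot m=\dot a=-\sigma^{-2}W[b+O(\bar\rho+\sigma^2)].$$

If $W=0$ at such a time, the solution is a rest point. Otherwise $\dot m$ crosses zero only in one direction, hence at most once. In either case $m$ is eventually monotone and converges. Since $\ddot m$ is bounded, $\dot m\to0$.

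Thus $a$ converges, and $x$ tends to a rest point, at which $S=\Sigma$ and $a=\alpha(F(a),\Sigma)$. Because $k\neq0$, the only such point in a small ball is zero. □

The next lemma shows that the moments cannot wander off while the coefficients stay put.

**Lemma B.4.** *Fix a small $\sigma$ and a bounded set of initial states. There is an $\eta>0$ such that, for every $T$, the following holds with probability tending to one as $\epsilon\to0$: if $n\le T/\epsilon$, $n<\tau(\rho)$ and $(1-\epsilon)^n|x_0|\le\eta$, then $|x_n|\le\bar\rho$. This holds uniformly in $x_0$, under the true law or the tilt of Lemma B.2.*

*Proof.* Before $\tau(\rho)$ all targets are $O(\rho)$. Give weight $\epsilon(1-\epsilon)^{n-i}$ to $a_i$, for $1\le i\le n$, and the remaining weight to $a=0$. Let $\bar x_n$ consist of the weighted mean of $F(a)$ and $\sigma^{-2}$ times its weighted covariance.

Both $\mu_n$ and $\mu_n\mu_n^\top+\sigma^2S_n$ are discounted averages, of $w_i$ and $w_iw_i^\top$ respectively. So $x_n-\bar x_n$ has two sources.

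- The initial condition contributes at most $C_\sigma(1-\epsilon)^n|x_0|$.
- Discounted averages of $\omega_i$ and $F(a_i)\xi_i^\top$ enter with coefficients $O(1/\sigma)$. Their martingale parts vanish uniformly as $\epsilon\to0$, by Doob's inequality. Their conditional means are $O(\sigma^2)$.

Hence $|x_n-\bar x_n|\le\rho$ for small $\sigma$ and $\eta$, with probability tending to one.

Let $\sigma^2V$ be the weighted variance of the targets. Then $\mu_n=O(\rho)$ and $S_n=\Sigma+VF_aF_a^\top+O(\rho)(1+V)$. Substitute this in (3.3), using $B(\beta_n)=B^*+O(\rho)$ and $B^*\Sigma\lambda=0$. The result is

$$V\chi B^*F_a=O(\rho)(1+V).$$

Since $\chi G\ne0$, we have $\chi B^*F_a\neq0$, so $V=O(\rho)$ for small $\rho$. Thus $|x_n|=O(\rho)\le\bar\rho$. □

To finish, fix a small $\sigma$ and let $Y_n=|\mu_n|^2+\sigma^2\operatorname{tr}S_n$. Then $Y_n=(1-\epsilon)Y_{n-1}+\epsilon|w_n|^2$. Before $\tau(\rho)$, the conditional mean of $|w_n|^2$ is at most a constant $C_2$. An *attempt* starts in the bounded set $\{Y\le2C_2\}$ and has two stages.

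In the first stage, wait until the initial condition has faded as Lemma B.4 requires, and then wait up to $T_1/\epsilon$ further periods. Lemmas B.3 and B.4 and the ODE approximation apply. With probability tending to one, either $\tau(\rho)$ occurs or the state enters a prescribed small ball around zero.

The second stage starts on entry into that ball. If the ball is small enough, the tilted ODE from any point in it reaches $|x|>3\bar\rho/2$ within a fixed time. By Lemma B.4, the event $\mathcal R$ that $\tau(\rho)$ occurs during this stage has tilted probability $\tilde P(\mathcal R)\to1$. The entropy inequality

$$\tilde P(\mathcal R)\log\frac1{P(\mathcal R)}\le\mathrm{KL}(\tilde P\,\|\,P)+\log2$$

then gives $P(\mathcal R)\ge e^{-K\sigma^4/\epsilon}$ for small $\epsilon$.

Each attempt thus lasts $O(1/\epsilon)$ periods and succeeds with conditional probability at least $\frac12e^{-K\sigma^4/\epsilon}$. At its end $Y$ has bounded mean. Above $2C_2$ the drift of $Y$ is at most $-\epsilon C_2$, so the expected wait for the next attempt is $O(1/\epsilon)$. Hence

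$$E\tau\le E\tau(\rho)=O(\epsilon^{-1})\,e^{K\sigma^4/\epsilon}.$$

Since $K>J$ was arbitrary, the theorem follows. □

## Appendix C. Proof of Proposition 4.5

Keep the notation of Appendix B. On the ray $x=(0,VF_aF_a^\top)$, $V\ge0$, the estimates are well defined and smooth, and (3.3) gives

$$\Gamma=\frac{\Gamma^*+V\chi f_a}{1+V\chi}.$$

Let $a(V)$ be the corresponding target. The perceived loss has derivative $GV\chi/(1+V\chi)$ at $a=0$, so $a(V)\ne0$ for $V>0$. Since $f$ is affine, $a(V)\to a^R$ as $V\to\infty$. Choose a large $V_1$ with $|a(V_1)-a^R|<\delta/2$.

Follow the path of Lemma B.2. Define $\dot m=a-m$ and $\dot V=\sigma^{-2}\dot m^2-V$, both starting at zero. Because $F$ is affine and $u=O(\sigma^2)$, equation (B.7) gives

$$\mu=F_am+O(\sigma^3),\qquad S-\Sigma=VF_aF_a^\top+O(\sigma)$$

as long as $a$ is bounded.

Within (B.10), $|\dot\mu|=O(|a|)$ and $d|a|/dt\ge|b|a^2/(2\sigma^2)$. So $\mu=O(\sigma^2\log(1/\sigma))$ when $|x|$ reaches $2\bar\rho$. At that time $V$ is bounded away from zero, uniformly in $\sigma$.

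From then on, $|\dot m|$ is bounded above and away from zero while $m$ is small and $V\le V_1$. Thus $V$ reaches $V_1$ within time $O(\sigma^2)$, with $m$ still tending to zero as $\sigma\to0$. For small $\sigma$ the target is then strictly within $\delta$ of $a^R$. The ODE approximation and the entropy inequality complete the proof. □

## Appendix D. Proof of Theorem 5.2

Return to the original coordinates. Write $m_n=\mu_{\pi,n}$, $\bar y_n=\mu_{y,n}$, $V_n=S_{\pi\pi,n}$, and now $d_n=(\pi_n-m_{n-1})/\sigma$. The target is

$$a_{n+1}=\frac{\Gamma_n^2m_n-\Gamma_n\bar y_n}{1+\Gamma_n^2}=m_n-\frac{m_n+\Gamma_n\bar y_n}{1+\Gamma_n^2}.\tag{D.11}$$

For a sequence of events, let $\bar P$ be the limit superior of their average probability. Call a variable *tight* if it is bounded in probability uniformly in $n$, $\epsilon\le1/2$ and $\sigma\le1$.

*Step 1: basic bounds.* Unemployment is i.i.d., so $S_{yy,n}$ and $(\bar y_n-y^*)/\sigma$ are tight.

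Given the past, $P(|d_n|<\eta)\le\eta$. By Markov's inequality, the dates with $|d_i|<\eta$ carry more than half the discount weight with probability at most $2\eta$. Otherwise $V_n\ge\eta^2/4$, for $\eta\le1$. Hence $1/V_n$ is tight. So is $\Gamma_n$, because $\Gamma_n^2\le S_{yy,n}/V_n$.

By (D.11),

$$|m_{n+1}|\le|m_n|-\frac{\epsilon|m_n|}{1+\Gamma_n^2}+\epsilon\big(|\bar y_n|+\sigma|v_{2,n+1}|\big).$$

So $E|m_n|=O(n)$, and the long-run average of $E[|m_n|/(1+\Gamma_n^2)]$ is bounded uniformly in $\epsilon$ and $\sigma$.

The first form of (D.11) and the bound $\Gamma_n^2\le S_{yy,n}/V_n$ now show that $\bar P(V_n>K,\ |a_{n+1}|>\delta)\to0$ as $K\to\infty$, uniformly in $\epsilon$ and $\sigma$. It remains to show that $\bar P(V_n\le K)\to0$ for each fixed $K$.

*Step 2: high leverage is rare.* Let $l_n=d_n^2/V_{n-1}$. Then $V_n=(1-\epsilon)(1+\epsilon l_n)V_{n-1}$. Since $E\sqrt{V_N}$ grows at most polynomially, $\limsup N^{-1}E\log V_N\le0$. The long-run average of $E\log(1+\epsilon l_n)$ is therefore at most $-\log(1-\epsilon)\le2\epsilon$. By concavity, $\log(1+\epsilon R)\ge2\epsilon\log(1+R/2)$. Hence

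$$\bar P(l_n>R)\le1/\log(1+R/2).$$

*Step 3: low variance produces high leverage.* Consider the event that $V_{n-1}\le K$, that $|d_n|\ge1/R$, and that

$$l_n,\quad l_{n+1},\quad|\Gamma_n|,\quad|v_{2,n+1}|,\quad|\bar y_n-y^*|/\sigma$$

are all at most $R$. On this event $V_n$ and $|d_{n+1}|$ are bounded, so $|a_{n+1}-m_n|\le C\sigma$. By (D.11), $|m_n+\Gamma_ny^*|\le C\sigma$. The constants depend on $K$ and $R$, but not on $\epsilon$ or $\sigma$.

Condition on the past and on $v_{2,n}$. Then $m_n$, $d_n$ and $V_n$ are known. The slope $\Gamma_n$ is affine in the standard normal $v_{1,n}$, with coefficient $\epsilon(1-\epsilon)d_n/V_n$. On our event this coefficient is at least $\epsilon/C$ in absolute value. The event therefore has probability at most $C\sigma/\epsilon$.

By Steps 1 and 2, the conditions involving $R$ fail with a frequency $\bar P$ that tends to zero as $R\to\infty$, uniformly in $\epsilon$ and $\sigma$. Let $\sigma/\epsilon\to0$ and then $R\to\infty$. □

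## References

Anderson, B. D. O. (1985): "Adaptive Systems, Lack of Persistency of Excitation and Bursting Phenomena," *Automatica*, 21, 247–258.

Ba, C. (2021): "Robust Misspecified Models and Paradigm Shifts," arXiv:2106.12727.

Box, G. E. P. (1966): "Use and Abuse of Regression," *Technometrics*, 8, 625–629.

Cho, I.-K., and K. Kasa (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

Cho, I.-K., and N. Williams (2024): "Collusive Outcomes Without Collusion," arXiv:2403.07177.

Cho, I.-K., N. Williams, and T. J. Sargent (2002): "Escaping Nash Inflation," *Review of Economic Studies*, 69, 1–40.

Dembo, A., and O. Zeitouni (1998): *Large Deviations Techniques and Applications*. Springer, 2nd edn.

Engle, R. F., and D. F. Hendry (1993): "Testing Super Exogeneity and Invariance in Regression Models," *Journal of Econometrics*, 56, 119–139.

Freidlin, M. I., and A. D. Wentzell (1998): *Random Perturbations of Dynamical Systems*. Springer, 2nd edn.

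Fudenberg, D., and G. Lanzani (2023): "Which Misspecifications Persist?," *Theoretical Economics*, 18, 1271–1315.

He, K., and J. Libgober (2025): "Misspecified Learning and Evolutionary Stability," arXiv:2509.16067.

King, R. G., and M. W. Watson (1994): "The Post-War U.S. Phillips Curve: A Revisionist Econometric History," *Carnegie-Rochester Conference Series on Public Policy*, 41, 157–219.

Kolyuzhnov, D., A. Bogomolova, and S. Slobodyan (2014): "Escape Dynamics: A Continuous-Time Approximation," *Journal of Economic Dynamics and Control*, 38, 161–183.

Kushner, H. J., and G. G. Yin (1997): *Stochastic Approximation Algorithms and Applications*. Springer.

Lai, T. L., and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

Peters, J., P. Bühlmann, and N. Meinshausen (2016): "Causal Inference by Using Invariant Prediction," *Journal of the Royal Statistical Society, Series B*, 78, 947–1012.

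Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Sargent, T. J., and N. Williams (2005): "Impacts of Priors on Convergence and Escapes from Nash Inflation," *Review of Economic Dynamics*, 8, 360–391.

Sims, C. A. (1988): "Projecting Policy Effects with Statistical Models," *Revista de Análisis Económico*, 3, 3–20.

Williams, N. (2019): "Escape Dynamics in Learning Models," *Review of Economic Studies*, 86, 882–912.
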